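# Communication Complexity of Distributed Control Protocol Synthesis for Acyclic Boolean Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much the designers of a Boolean network must tell one another in order to find local controllers whenever such controllers exist. The network is acyclic and memoryless. Each designer privately holds one subsystem, of unrestricted size, together with a local assumption and a local guarantee. When every subsystem has at most one parent, an algorithm of Sahin and Ozay solves this problem with messages that are singly exponential in the link widths. We assign to every architecture an integer $\kappa$, computable from undirected minimum cuts, and give a sound and complete algorithm that exchanges $2^{O(2^\kappa+W)}$ bits on any fixed graph with $W$ wires in total. We also prove an unconditional lower bound of $2^{\Omega(2^\kappa+W)}$ bits, valid for randomized algorithms, provided every link width reaches a threshold of order $n\log n$ for $n$ subsystems. In particular, on a fixed graph with a common link width and control inputs allowed everywhere, singly exponential communication suffices exactly when no subsystem has two parents.

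## I. Introduction

The subsystems of a cyber-physical system are often designed by different teams. Assume-guarantee contracts let these teams exchange conditions on their interfaces instead of entire models. The benefit depends on how much has to be exchanged before compatible contracts are found.

Sahin and Ozay [13] studied this design style for acyclic networks of memoryless Boolean systems. In their algorithm, a leaf computes the least restrictive assumption on its internal inputs and hands it upstream. They prove completeness for conjunctions of local assumptions and local guarantees on forests. Their proof uses that each node has at most one parent, and we call such graphs *out-forests*. On an out-forest, a link with $w$ wires costs one message of $2^w$ bits, however large the subsystems are. They also give examples on which the algorithm fails when a hypothesis is dropped. These examples leave open whether richer messages, more rounds or randomization could restore completeness at a similar cost.

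The influence of the architecture on distributed synthesis has mostly been studied through decidability [3], [8], [11]. Contract negotiation for dynamic components is developed in [9], where it is sound but incomplete, and in [1], where it is complete for two components on a shared game graph. Design with limited model information is studied for linear systems in [6]. We use the communication model of Yao [14]. The closest lower bound is that of Nisan and Segal [10] for dividing items between two bidders. Their argument adapts to two roots with a common child (Example 1). We are not aware of an earlier characterization for general architectures.

We define a parameter $\kappa$ and show that, on every fixed graph with sufficiently wide links, the logarithm of the optimal number of bits is $\Theta(2^\kappa+W)$. The parameter depends on *undirected* cuts, although signals travel in one direction. As a result, adding a monitor that reads a constant number of wires can raise the cost from singly to doubly exponential. Two designers may also need doubly exponential communication when their subsystems have no common descendant.

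Our lower bound reduces from set disjointness [5], [12] and hides information in sums of link values, an idea familiar from [2]. The algorithm uses Gomory–Hu trees [4]. Our notion of screening is related to the separation condition for soluble influence diagrams [7].

## II. Preliminaries

### A. Notation

We write $\mathbb B=\{0,1\}$ and take logarithms in base two. The restriction of a valuation $\omega$ to a set $X$ of variables is $\omega|X$. The empty set of variables has exactly one valuation.

### B. Graph theory

Let $\mathcal G$ be a directed acyclic graph on $n\ge2$ nodes. Its edges are called *links*. A link of *width* $w\geq 1$ consists of $w$ parallel *wires*, and $W$ is the total number of wires. The wires entering and leaving a node $p$ form the sets $\mathrm{in}(p)$ and $\mathrm{out}(p)$. A *leaf* has no outgoing link.

For a node $c$, let $\mathcal G_c$ be the subgraph induced by $c$ and its proper ancestors. Unless it is called directed, a *path* is simple and may use wires in either direction.

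For a multigraph $H$, let $\lambda_H(a,b)$ be the largest number of wire-disjoint paths between $a$ and $b$. By Menger's theorem it equals the size of a minimum cut. Hence, for distinct nodes,

$$\lambda_H(a,d)\ge\min\{\lambda_H(a,b),\lambda_H(b,d)\}.\tag{1}$$

For a threshold $K\ge0$, the relation "$a=b$ or $\lambda_H(a,b)>K$" is therefore an equivalence.

The theorem of Gomory and Hu [4] provides a tree on the nodes of $H$ such that removing any tree edge $ab$ leaves two sides joined by exactly $\lambda_H(a,b)$ wires of $H$. Contract the tree edges of value greater than $K$. The result is a *class tree*: its vertices are the equivalence classes, and each of its edges defines a cut of at most $K$ wires.

**Definition 1.** For distinct nodes $a,b$ of $\mathcal G_c$, we say that $a$ *screens* $b$ from $c$ if every path from $b$ to $c$ in $\mathcal G_c$ contains $a$. In particular, $c$ screens every other node.

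**Proposition 1.** *Suppose $a$ screens $b$ from $c$, and let $J$ be the connected component of $b$ in $\mathcal G_c-a$. Then $J$ consists of proper ancestors of $a$ and contains the parents of its nodes. Every wire of $\mathcal G_c$ with exactly one end in $J$ enters $a$. Every path from $b$ to $a$ in $\mathcal G_c$ lies in $J\cup\{a\}$.*

*Proof.* Since $c\notin J$, a directed path from a node of $J$ to $c$ meets $a$. Thus the nodes of $J$ and their parents are proper ancestors of $a$, and these parents belong to $J$. A wire with exactly one end in $J$ has $a$ as its other end, and it enters $a$ by acyclicity. The last statement follows. ∎

### C. Boolean systems and networks

An *architecture* consists of $\mathcal G$, the link widths and a set of *active* nodes. The other nodes are *passive*.

As in [13], node $p$ carries a Boolean system whose outputs are $f_p(u,e,x)$. Here $u$ is its control input, $e$ is its external input, and $x$ is a valuation of $\mathrm{in}(p)$, called simply its *input*. Each wire of $\mathrm{out}(p)$ is driven by its own output variable. Passive nodes have no control inputs. Otherwise, the numbers of control inputs, external inputs and additional outputs are unrestricted.

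### D. Specifications

Node $p$ has a satisfiable assumption $A_p$ on its external input and a guarantee $G_p$ on its outputs. External inputs satisfying $A_p$ are *admissible*. The triple $(f_p,A_p,G_p)$ is the *model* of $p$.

A local controller is a map $\pi_p:(e,x)\mapsto u$. The network is *realizable* if some local controllers make $\bigwedge_pA_p\to\bigwedge_pG_p$ hold in every execution. Coupled assumptions and guarantees are discussed in Section VI.

### E. Local contracts

A set $T$ of valuations of $\mathrm{out}(p)$ is *enforceable at $x$* if, for every admissible $e$, some $u$ makes $f_p(u,e,x)$ satisfy $G_p$ and place a member of $T$ on $\mathrm{out}(p)$. This is a local quantified satisfiability (QSAT) problem. Enforceable sets are nonempty, and their supersets are enforceable.

A *local contract* $R_p$ assigns to each input $x$ either a set enforceable at $x$ or $\emptyset$. The value $\emptyset$ expresses the assumption that $x$ never occurs. A *profile* $R$ consists of one local contract per node.

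**Definition 2.** A valuation $\omega$ of the wires of $\mathcal G_c$ *obeys* a node $p\ne c$ if its values on the wires leaving $p$ extend to a member of $R_p(\omega|\mathrm{in}(p))$. If it obeys all such nodes, it is a *run to $c$*, and $\omega|\mathrm{in}(c)$ is *reachable*. A run with $R_c(\omega|\mathrm{in}(c))=\emptyset$ is a *failure at $c$*. A profile without failures is *valid*.

A failure at $c$ is thus a valuation that meets one *local condition* at each node of $\mathcal G_c$: obedience at $p\ne c$, and emptiness at $c$. Each condition involves only the wires incident to its node.

**Proposition 2.** *A network is realizable if and only if it has a valid profile. Given such a profile, $\pi_p$ can be computed from $R_p$ and the model of $p$. Moreover, if $R$ is valid and a profile $R'$ satisfies $\emptyset\ne R'_p(x)\subseteq R_p(x)$ whenever $R_p(x)\ne\emptyset$, then $R'$ is valid.*

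*Proof.* Given a valid profile, let $\pi_p$ enforce $R_p(x)$ whenever this set is nonempty. By induction in topological order, an admissible execution restricts to a run to each node. The contract of that node is then nonempty at its input, so its guarantee holds.

Conversely, given correct controllers, let $R_p(x)$ be the set of valuations of $\mathrm{out}(p)$ that occur together with $x$ in admissible executions. The external input of $p$ can be changed without changing $x$, so a nonempty $R_p(x)$ is enforceable. Every run to $c$ comes from an execution: at each proper ancestor, choose an admissible external input that produces the required output. Hence no run is a failure.

For the last statement, induction in topological order shows that every run of $R'$ is a run of $R$. ∎

## III. Problem Statement

**Problem 1.** The architecture is public, and the designer of each node knows only that node's model. By broadcasting bits, the designers must decide whether the network is realizable. If it is, each must output its own controller, so that these controllers together satisfy the specification.

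Local computation and the number of rounds are unrestricted. Let $C_{\rm det}$ be the least worst-case number of bits used by a deterministic solution. Let $C_{\rm rand}$ be the least worst-case number needed only to decide realizability, with shared randomness and error at most $1/3$. Then $C_{\rm rand}\le C_{\rm det}$.

Write $\lambda_c$ for $\lambda_{\mathcal G_c}$. Let $\mu_c(v,a)$ be the largest number of wire-disjoint paths from $v$ to $a$ in $\mathcal G_c-\mathrm{in}(v)$. Both are taken to be zero if an argument lies outside $\mathcal G_c$.

**Definition 3.** Let $K\ge1$.

- Distinct active nodes $a,b$ are *$K$-joined* if $\lambda_c(a,b)\ge K$ for some $c$. The connected components of this relation on the active nodes are the *$K$-clusters*.
- An active node $v$ *$K$-probes* an active node $a\ne v$ at $c$ if $\mu_c(v,a)\ge K$ and $a$ does not screen $v$ from $c$. A node that $K$-probes some node at some $c$ is *$K$-heavy*.

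The *negotiation width* $\kappa$ is the largest $K$ for which some $K$-cluster contains two $K$-heavy nodes. If there is no such $K$, then $\kappa=0$.

The value $\kappa$ can be found with $O(n^3)$ maximum-flow computations. We first show that it limits every solution of Problem 1. Throughout, let

$$s=(n+1)(\lceil\log n\rceil+1).$$

**Theorem 1 (Lower bound).** *Suppose every link has width at least $s$. For every integer $k$ with $1\le k\le\kappa-sn^2$,*

$$C_{\rm rand}=\Omega\big(2^{2^k}\big),$$

*with an absolute constant. This holds even if the system functions are fixed and public, all assumptions are True, and only two guarantees are private, each a function of $2^k$ outputs.*

On these instances, sending the whole truth table of a guarantee is optimal up to a constant factor. The proof uses the following fact, which is proved in the appendix.

**Proposition 3.** *If $\kappa\ge1$, there are active nodes $a_0,\dots,a_m$ with $a_0\ne a_m$ and $m\le n+1$, and leaves $c_1,\dots,c_m$, such that:*

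1. *$a_{i-1}$ and $a_i$ are distinct nodes of $\mathcal G_{c_i}$, and neither screens the other from $c_i$;*
2. *they are connected by $\kappa$ wire-disjoint paths in $\mathcal G_{c_i}$;*
3. *these paths avoid $\mathrm{in}(a_0)$ when $i=1$, and avoid $\mathrm{in}(a_m)$ when $i=m$.*

*Nodes may repeat in both sequences.*

*Proof of Theorem 1.* A *table* is a function $t:\mathbb B^k\to\mathbb B$. We give private sets $F$ and $F'$ of tables to $a_0$ and $a_m$, and build a network that is realizable exactly when $F\cap F'\ne\emptyset$.

Each $a_i$ will choose a table, and *test $i$* will compare the tables of its *endpoints* $a_{i-1}$ and $a_i$. The difficulty is that a controller may change its table according to its input. We must prevent it from exploiting knowledge of the current test or of its partner's answer.

**Step 1: Channels.** Put $h=\lceil\log n\rceil$. On each link, reserve $m(h+1)\le s$ wires to form $m$ *channels*, each carrying an element of $\mathbb Z_{2^h}\times\mathbb Z_2$. The other wires are *data wires*.

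Fewer than $sn^2$ wires are reserved. For each test $i$, we can therefore keep $k$ of its paths, $P_{i,1},\dots,P_{i,k}$, that use only data wires. Number them so that a wire of $\mathrm{in}(a_i)$ lying on both $P_{i,j}$ and $P_{i+1,j'}$ has $j=j'$. This can be done successively in $i$, because each path has just one wire at each endpoint.

The *charge* $q_i(p)$ of a node of $\mathcal G_{c_i}$ is the sum of channel $i$ over its outgoing links in $\mathcal G_{c_i}$, minus the sum over its incoming links. Thus

$$\sum_{p\in\mathcal G_{c_i}}q_i(p)=(0,0).\tag{2}$$

A node *relays* test $i$ if, for each $P_{i,j}$ on which it is an inner node, the two wires of that path at the node carry equal bits.

**Step 2: Rules.** Given a table $t$, a non-leaf node $p$ has one rule for each $i$ with $p\in\mathcal G_{c_i}$:

- If $p$ lies on no path of test $i$, then $q_i(p)=(0,0)$.
- If $p$ is an inner node of such a path, then either $q_i(p)=(1,0)$, or $q_i(p)=(0,0)$ and $p$ relays test $i$.
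- If $p$ is an endpoint, then $q_i(p)$ is $(1,0)$ or $(0,t(z))$, where $z_j$ is the bit on the wire of $P_{i,j}$ at $p$.

The charge $(1,0)$ means that $p$ abstains from the test. Let $T_p(x,t)$ be the set of valuations of $\mathrm{out}(p)$ that satisfy all rules of $p$ on input $x$. It is nonempty, since the channels are separate and $p$ has an outgoing link in each relevant $\mathcal G_{c_i}$.

The leaf $c_i$ raises *alarm $i$* if it relays test $i$ and $q_i(c_i)=(0,1)$. Each leaf outputs its alarms and guarantees that none is raised. By item 1 of Proposition 3, no $a_i$ is a leaf.

**Step 3: Subsystems.** All assumptions are True. At a node $p\in\{a_0,\dots,a_m\}$, the control input is a table $t$. The external input is a family $(e_t)_t$ of valuations of $\mathrm{out}(p)$, one for each table. The node emits $e_t$ if $e_t\in T_p(x,t)$, and a fixed member of $T_p(x,t)$ otherwise.

It also copies $t$ to additional outputs and guarantees $t\in F_p$. Here $F_{a_0}=F$, $F_{a_m}=F'$, and every other $F_p$ contains all tables. Then

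$$T\text{ is enforceable at }x\iff T\supseteq T_p(x,t)\text{ for some }t\in F_p.\tag{3}$$

Indeed, such a $t$ can be played for every external input. If there is no such $t$, the environment chooses $e_t\in T_p(x,t)\setminus T$ for every $t\in F_p$.

At the remaining non-leaf nodes, $T_p(x,t)$ does not depend on $t$. We use the same construction with a single external valuation, no control input and the guarantee True.

**Step 4: A common table suffices.** Let $t\in F\cap F'$, and let all controllers play $t$. Suppose alarm $i$ is raised. By (2), the number of nodes abstaining from test $i$ is divisible by $2^h$. It is less than $n$, so it is zero.

Hence every inner node relays, and both endpoints read the same $z$. Their charges cancel, so (2) gives $q_i(c_i)=(0,0)$, a contradiction.

**Step 5: A common table is necessary.** Suppose the network is realizable. Then $F$ and $F'$ are nonempty. By (3) and Proposition 2, there is a valid profile with $R_p(x)=T_p(x,t_{p,x})$ at every non-leaf node and every input. At the nodes $a_i$ we have $t_{p,x}\in F_p$. No valuation that satisfies all rules with these tables raises an alarm.

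For each test $i$ and each of its endpoints $a$, we first construct an *idle pattern* $\eta_i^a$ on channel $i$ with two properties:

- It vanishes on the links entering $a$.
- Each node of $\mathcal G_{c_i}$ other than $c_i$ has charge $(1,0)$ if it lies on a path of test $i$, and charge $(0,0)$ otherwise.

Each node on these paths has a walk to $c_i$ that uses no link entering $a$. For $a$ itself, take a directed path. Any other node follows its path to the other endpoint and continues to $c_i$ while avoiding $a$, as item 1 allows. Along each walk, add $(1,0)$ on forward links and subtract it on backward links. The sum is $\eta_i^a$. It satisfies the rules of test $i$ for all data and all tables.

Fix $z\in\mathbb B^k$. For $0\le i\le m$, define an input $x_i(z)$ of $a_i$:

- A data wire carries $z_j$ if it lies on $P_{i,j}$ or $P_{i+1,j}$, and $0$ otherwise. Undefined paths are ignored.
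- Channel $l$ carries $\eta_l^{a_l}$ if $l\le i$, and $\eta_l^{a_{l-1}}$ if $l>i$.

Channels $i$ and $i+1$, where defined, are zero in $x_i(z)$. By item 3, the inputs $x_0=x_0(z)$ and $x_m=x_m(z)$ do not depend on $z$. We claim that, for $1\le i\le m$,

$$t_{a_{i-1},\,x_{i-1}(z)}(z)=t_{a_i,\,x_i(z)}(z).\tag{4}$$

To prove this, define a valuation $\omega$ of all wires. Channel $l$ carries $\eta_l^{a_l}$ for $l<i$, zero for $l=i$, and $\eta_l^{a_{l-1}}$ for $l>i$. Every wire of $P_{i,j}$ carries $z_j$. The other data wires entering the two endpoints are set as in $x_{i-1}(z)$ and $x_i(z)$, and the rest are zero. Then the endpoints have exactly these inputs, and every node relays test $i$.

Name the endpoints $a,b$ so that $b$ is not an ancestor of $a$. In $\mathcal G_{c_i}$, choose directed paths $Q_a$ and $Q_b$ from $a$ and $b$ to $c_i$, and a path $Q$ from $a$ to $c_i$ that avoids $b$. Regard them as $\mathbb Z_2$-vectors indexed by links. We modify $\omega$ by adding such vectors to the second coordinate of channel $i$.

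For $\theta\in\mathbb Z_2$, let $\alpha(\theta)$ be the value at $z$ of the table that $a$ uses after $\theta Q$ is added. Let $\beta(\theta)$ be the value at $z$ of the table that $b$ uses after $\theta Q_a$ is added. Claim (4) says that $\alpha(0)=\beta(0)$.

Given $\theta$, put $\theta'=\theta+\alpha(\theta)$ and add

$$\theta Q+\theta'Q_a+\beta(\theta')Q_b .$$

Only the first term can affect the input of $a$, and only the second can affect the input of $b$. The charges of $a$ and $b$ become $(0,\alpha(\theta))$ and $(0,\beta(\theta'))$. All other nodes except $c_i$ have charge zero in test $i$. Every rule therefore holds, so alarm $i$ is not raised. By (2),

$$\alpha(\theta)=\beta\big(\theta+\alpha(\theta)\big)\qquad(\theta=0,1).$$

If $\alpha(0)=0$, this gives $\beta(0)=0$. If $\alpha(0)=1$, it gives $\beta(1)=1$, which excludes $\alpha(1)=0$. Then $\alpha(1)=1$, and so $\beta(0)=1$. This proves (4).

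Applying (4) for all $i$ and $z$ gives $t_{a_0,x_0}=t_{a_m,x_m}\in F\cap F'$.

**Step 6: Reduction.** Deciding whether two privately held subsets of an $N$-element set intersect takes $\Omega(N)$ bits, even with shared randomness and error $1/3$ [5], [12]. One party can simulate the designer of $a_0$, and the other can simulate all remaining designers. Taking $N=2^{2^k}$ proves the theorem. ∎

## IV. Algorithm

In this section we solve Problem 1 on every architecture, with no restriction on the widths. The words *cluster*, *probe* and *heavy* now refer to $K=\kappa+1$, and active nodes that are not heavy are *light*. Each cluster contains at most one heavy node. Put

$$B=2^{n^22^\kappa}.$$

A passive node has at each input either a least enforceable set or no enforceable set. We *freeze* its contract at that set or at $\emptyset$, respectively. By Proposition 2, this loses no solution.

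Each active node keeps a *menu* $M_p(x)$, initially consisting of all sets enforceable at $x$. We consider only profiles that use the frozen contracts and have $R_p(x)\in M_p(x)\cup\{\emptyset\}$ at active nodes.

The algorithm first shrinks the menus of the light nodes until they can be published. One designer in each cluster then knows all menus of that cluster. The clusters finally agree through conditions on small cuts.

**Algorithm 1**

1. Each passive node broadcasts its frozen contract.
2. In reverse topological order, each light node $v$ replaces $M_v(x)$ by $M_v(x)\cap L_v(x)$ for every $x$, and broadcasts the result. The public lists $L_v(x)$ come from Proposition 5.
3. Each cluster takes its heavy node as coordinator, or its first node if it has none. For each certificate (Section IV-B), the coordinator broadcasts whether the menus of the cluster contain contracts that make all classes meeting the cluster accept.
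4. Take the first certificate that is approved by all coordinators and accepted by all classes without active nodes. If there is none, return *unrealizable*. Otherwise, the coordinators broadcast the corresponding contracts, and each designer computes its controller by QSAT.

### A. Publishing the light subsystems

For a light node $v$, let $Z(v)$ be the set of active nodes $a\ne v$ with $\mu_c(v,a)>\kappa$ for some $c$.

**Proposition 4.** *Every $a\in Z(v)$ is a light proper descendant of $v$. Whenever $a\in\mathcal G_c$, we have $\mu_c(v,a)>\kappa$, and $a$ screens $v$ from $c$.*

*Proof.* Choose $c_0$ with $\mu_{c_0}(v,a)>\kappa$. Since $v$ is light, $a$ screens $v$ from $c_0$. By Proposition 1, $a$ is a proper descendant of $v$, and the $\kappa+1$ paths lie in $\mathcal G_a$. They therefore lie in every $\mathcal G_c$ containing $a$. Lightness of $v$ gives screening there too.

Suppose $a$ probes $b$ at $c$. Let $J$ be the component of $v$ in $\mathcal G_c-a$. By Proposition 1, paths from $a$ that avoid $\mathrm{in}(a)$ cannot enter $J$. Thus $b\notin J$, and the $\kappa+1$ paths from $a$ to $b$ avoid $\mathrm{in}(v)$. By (1), $\mu_c(v,b)>\kappa$.

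Moreover, $v$ reaches $a$ inside $J\cup\{a\}$, and $a$ reaches $c$ while avoiding $b$. Hence $v$ probes $b$, a contradiction. ∎

Consequently, the menus of $Z(v)$ are public when line 2 reaches $v$, while the menu of $v$ is still the initial one.

**Proposition 5.** *At this point, one can compute from public data lists $L_v(x)$, of at most $B$ sets each, such that line 2 preserves the existence of a valid profile.*

*Proof.* Let $\rho$ be a choice of contracts for the nodes outside $\{v\}\cup Z(v)$.

A *trial* $(x,y,\sigma)$ consists of an input $x$ of $v$, a valuation $y$ of $\mathrm{out}(v)$, and contracts $\sigma$ from the menus of $Z(v)$. Its runs and failures are defined using $\rho$, $\sigma$ and, at $v$, the map that sends $x$ to $\{y\}$ and all other inputs to $\emptyset$. We do not require $\{y\}$ to be enforceable. A trial is *good* if it has no failure at a proper descendant of $v$. Put

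$$T_\rho(x)=\{y:\ (x,y,\sigma)\text{ is good for some }\sigma\}.$$

*There are few possible sets $T_\rho(x)$.* Fix $x$ and a proper descendant $c$ of $v$. Take a class tree of $\mathcal G_c-\mathrm{in}(v)$ with threshold $\kappa$. By Proposition 4, the active nodes in the class of $v$ are exactly $v$ and the nodes of $Z(v)$ in $\mathcal G_c$.

Removing this class from the tree splits the other nodes into fewer than $n$ sets $X$. Each has at most $\kappa$ boundary wires outside $\mathrm{in}(v)$. Let $I_{c,X}$ contain those valuations of these wires that extend, with $x$ on $\mathrm{in}(v)$, to meet the local conditions at all nodes of $X$.

Wires internal to $X$ occur in no condition outside $X$. Hence the existence of a failure at $c$ is determined by $(x,y,\sigma)$, the frozen contracts and the sets $I_{c,X}$. There are fewer than $n^2$ pairs $(c,X)$, and each $I_{c,X}$ has at most $2^{2^\kappa}$ possible values. Enumerating them gives a public list $L_v(x)$ of at most $B$ sets that contains $T_\rho(x)$ for every $\rho$.

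*These sets suffice.* Let $R$ be valid, and let $\rho$ be its restriction. For $y\in R_v(x)$, the trial that uses the contracts of $R$ on $Z(v)$ is good. Thus $R_v(x)\subseteq T_\rho(x)$. Define $R'$ as follows.

- Put $R'_v(x)=T_\rho(x)$ if $R_v(x)\ne\emptyset$, and $R'_v(x)=\emptyset$ otherwise. The nonempty values lie in $M_v(x)\cap L_v(x)$.
- Let $a\in Z(v)$. If its input $\xi$ is reachable in some good trial, fix one such trial $\tau(a,\xi)$, and let $R'_a(\xi)$ be its set $\sigma_a(\xi)$. This set is nonempty because the trial is good. Otherwise, put $R'_a(\xi)=\emptyset$.
- Use $\rho$ elsewhere.

At $v$ and at its non-descendants, the runs and failures are unchanged. Let $\omega$ be a run of $R'$ to a proper descendant $c$. It suffices to show that $\omega|\mathrm{in}(c)$ is reachable in some good trial, since $R'_c$ is nonempty at every such input.

If no proper ancestor of $c$ belongs to $Z(v)$, this is immediate. The run obeys $v$ through some $y\in T_\rho(x)$, so it is a run of a good trial $(x,y,\sigma)$.

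Otherwise, take a directed path from $v$ to $c$. By screening, it contains every node of $Z(v)$ in $\mathcal G_c$. Let $a$ be the last such node other than $c$. The component $J$ of $v$ in $\mathcal G_c-a$ contains all the earlier ones.

Put $\xi=\omega|\mathrm{in}(a)$. Since $\omega$ obeys $a$, the trial $\tau(a,\xi)$ is defined. It has a run $\omega'$ to $a$ with input $\xi$. Replace $\omega$ by $\omega'$ on the wires of $\mathcal G_c$ that have an end in $J$. By Proposition 1, these wires lie in $\mathcal G_a$, and those leaving $J$ enter $a$, where the two runs agree.

The resulting valuation obeys the contracts of $\tau(a,\xi)$ on $J$ because $\omega'$ does. It obeys them at $a$ by the choice of $R'_a(\xi)$, and at the other proper ancestors of $c$ because these use $\rho$. It is therefore a run of a good trial with the same input at $c$. ∎

### B. Coordinating the clusters

For every node $c$, fix a class tree of $\mathcal G_c$ with threshold $\kappa$, rooted at the class of $c$. For a class $C$ of this tree, let $X_C$ be the union of the classes in its subtree. Let $\partial C$ be the set of wires of $\mathcal G_c$ with exactly one end in $X_C$. Then $|\partial C|\le\kappa$.

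**Definition 4.** A *certificate* assigns to each class $C$ of each tree a set $I_C$ of valuations of $\partial C$, with $I_C=\emptyset$ at the roots. Given contracts for its nodes, $C$ *accepts* if $\omega|\partial C\in I_C$ for every valuation $\omega$ that meets the local conditions on $C$ and satisfies $\omega|\partial C'\in I_{C'}$ for all children $C'$ of $C$.

There are at most $B$ certificates.

**Proposition 6.** *A profile is valid if and only if some certificate is accepted by all classes.*

*Proof.* Suppose all classes accept, and let $\omega$ be a failure at $c$. Induction from the leaves of the tree gives $\omega|\partial C\in I_C$ for every class. This is impossible at the root.

Conversely, let the profile be valid. Let $I_C$ consist of the restrictions to $\partial C$ of the valuations that meet all local conditions on $X_C$. This set is empty at each root.

Take $\omega$ as in Definition 4. For each child $C'$, we can change $\omega$ on the wires internal to $X_{C'}$ so that it meets all conditions there. These changes do not interfere with one another, with the conditions on $C$, or with $\partial C$. Hence $\omega|\partial C\in I_C$. ∎

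### C. Algorithm analysis

**Theorem 2 (Soundness and completeness).** *Algorithm 1 solves Problem 1 on every architecture, and*

$$C_{\rm det}\le3n\,2^{\,W+n^22^\kappa}.$$

*Proof.* By Propositions 2 and 5, the network is realizable exactly when a valid profile remains after line 2. Each coordinator then knows all menus of its cluster.

The active nodes of any class belong to a single cluster. Once a certificate is fixed, the clusters can therefore choose their contracts independently. By Proposition 6, line 4 finds a valid profile exactly when one exists. Proposition 2 provides the controllers.

A contract takes at most $2^W$ bits, so lines 1 and 4 together cost at most $n2^W$ bits. Line 2 costs at most $n2^WB$ bits, and line 3 at most $nB$ bits. ∎

**Theorem 3 (Optimality).** *Fix a graph with at least one link, and fix its active nodes. Over all choices of link widths that are at least $s$,*

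$$\log(2+C_{\rm det})=\Theta(2^\kappa+W),\qquad\log(2+C_{\rm rand})=\Theta(2^\kappa+W).$$

*The constants depend only on $n$.*

*Proof.* Theorem 2 gives the upper bounds. If $\kappa>sn^2$, Theorem 1 with $k=\kappa-sn^2$ gives the lower bound $\Omega(2^\kappa)$. Otherwise, $2^\kappa$ is bounded in terms of $n$.

For the term $W$, take a link of width $w\ge W/n^2$. Let its tail copy an external input to the link, under the private assumption that this input lies in a nonempty set $F\subseteq\mathbb B^w$. Let its head output the received value and privately guarantee that it lies outside $F'$. Make everything else trivial. The network is realizable exactly when $F\cap F'=\emptyset$, so $C_{\rm rand}=\Omega(2^w)$. ∎

**Remark 1.** Theorem 1 also applies to a central algorithm that accesses the models only through yes/no questions about one subsystem at a time, such as local SAT or QSAT queries. Each answer counts as one bit.

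**Remark 2.** The hard models are themselves doubly exponentially large in $k$. This is unavoidable, since a designer can always broadcast its model. Theorem 2 bounds communication and makes no claim about running time. When some links are narrower than $s$, Theorem 1 can be applied after deleting them, but the resulting bound need not match Theorem 2.

## V. Illustrative Examples

We begin with the smallest hard graph, on which no channels are needed.

**Example 1.** Let two active roots $v,v'$ feed a leaf through links of width $w$. Each root $w$-probes the other, and $\kappa=w$.

Following the idea of [10], let $F$ and $F'$ be families of subsets of $\mathbb B^w$ of size $2^{w-1}$. Using the device of Step 3, let the minimal enforceable sets of $v$ be the members of $F$, and let those of $v'$ be the complements of the members of $F'$. The leaf guarantees that its two inputs differ. The network is realizable exactly when $F\cap F'\ne\emptyset$, so

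$$C_{\rm rand}=\Omega\left(\binom{2^w}{2^{w-1}}\right).$$

Here suitable contracts, when they exist, are described by $2^w$ bits. Finding them takes exponentially more.

The leaf can also be read as the coupled guarantee $y_v\ne y_{v'}$. In the terminology of [13], its maximal distributions are the pairs of complementary sets. Thus doubly exponential cost is inherent in distributing a guarantee between private subsystems.

**Example 2.** Let all nodes be active, and let all links have width $w$. All cuts scale with $w$, so $\kappa=dw$ for an integer $d$ that depends only on the graph. As $w$ grows, the cost is $2^{\Theta(w)}$ if $d=0$, and $2^{\Theta(2^{dw})}$ otherwise.

- On an out-forest, each $\mathcal G_c$ is a directed path. Every node that $v$ reaches without using $\mathrm{in}(v)$ screens $v$, so $d=0$.
- Two parents of the same node $w$-probe each other. Hence $d\ge1$ on every other graph.
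- If the underlying undirected graph is a forest, any two nodes are separated by at most $w$ wires. Hence $d\le1$, whatever the degrees.
- On the complete acyclic graph with $n\ge3$ nodes, $d=n-2$. The first two nodes probe each other through their $n-2$ common children, and only the first has more than $(n-2)w$ outgoing wires.

Thus every exponent $d$ occurs. In this setting, the out-forests handled in [13] are exactly the graphs with singly exponential cost.

The next example shows why the cuts in Definition 3 must be undirected.

**Example 3.** Take links $v\to p\leftarrow r\to p'\leftarrow v'$ of width $w$, with only $v$ and $v'$ active. They have no common descendant, so $\kappa=0$.

Now add a passive monitor $c$ with links $p\to c$ and $p'\to c$ of width $28$, which is $s$ for $n=6$. The path $v,p,r,p',v'$ lies in $\mathcal G_c$, and $\kappa=w$. The monitor reads only 56 wires, yet the cost rises from $2^{\Theta(w)}$ to $2^{\Theta(2^w)}$.

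The last example shows why clusters must extend across different leaves.

**Example 4.** Let $v,v',a$ be active and $r,c,c'$ passive. Take links

$$v\to c,\quad v'\to c',\quad r\to c,\quad r\to c',\quad r\to a$$

of width $w$, and links $a\to c$ and $a\to c'$ of width $28$.

Both $v$ and $v'$ $w$-probe $a$, and $\kappa=w$. The sequence $v,a,v'$ satisfies Proposition 3. The designers of $v$ and $v'$ may therefore need $2^{\Omega(2^w)}$ bits even when all other models are public, although $v$ and $v'$ have no common descendant. If $a$ is made passive, $\kappa$ drops to zero.

## VI. Case Study

In this section we consider coupled specifications on an architecture motivated by the power distribution application in [13]. The conclusions concern worst-case models on this architecture, rather than a particular circuit.

A guarantee involving several subsystems can be represented by a passive leaf that reads the relevant outputs. A joint assumption on external inputs that occur in no other assumption can be represented by a passive root that emits their admissible valuations. Our theorems apply to the enlarged architecture, with the new wires counted in $W$.

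Let an active primary panel $S_0$ feed active secondary panels $S_1$ and $S_2$ through links of width $w$.

First add a joint assumption on the health variables of all three panels. The completeness theorem of [13] no longer applies. However, $S_1$ and $S_2$ remain leaves and cannot be heavy, so $\kappa=0$. Algorithm 1 is complete and uses $2^{O(W)}$ bits.

Suppose instead that we add a joint guarantee on $g$ outputs of each secondary panel. These panels now have a common child and $g$ outgoing wires each, so $\kappa=g$. For $g,w\ge15$, Theorem 3 gives a cost of $2^{\Theta(2^g+w)}$ bits.

## VII. Conclusion

We gave a sound and complete algorithm for synthesizing controllers from private models on every acyclic Boolean network. On each fixed graph with link widths at least $s$, the logarithm of its communication cost is optimal up to a constant factor, even among randomized algorithms. The negotiation width $\kappa$ identifies when this cost is doubly exponential, and at what rate.

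It remains open to determine the cost when some links have only a few wires, and to find the right dependence on the number of subsystems.

## Appendix

### Proof of Proposition 3

Here *joined* and *probes* refer to $K=\kappa$. Let $v\ne v'$ be $\kappa$-heavy nodes in one $\kappa$-cluster. A node is joined to every node it probes. Hence there is a sequence $b_0,\dots,b_r$ of active nodes such that $v$ probes $b_0$, $v'$ probes $b_r$, and consecutive nodes are joined. Choose one with $r\ge0$ minimal. Its nodes are distinct, so $r\le n-1$.

We claim that, for each $1\le i\le r$, there is a node $c$ with $\lambda_c(b_{i-1},b_i)\ge\kappa$ from which neither of the two screens the other.

Suppose this fails for some $i$, and take any $c$ with $\lambda_c(b_{i-1},b_i)\ge\kappa$. After reversing the sequence and exchanging $v$ and $v'$ if necessary, $a=b_{i-1}$ screens $b=b_i$ from $c$. Let $J$ be as in Proposition 1. The $\kappa$ paths between $a$ and $b$ lie in $J\cup\{a\}$, and hence in every $\mathcal G_{c'}$ that contains $a$.

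If $i\ge2$, choose $c'$ with $\lambda_{c'}(b_{i-2},a)\ge\kappa$. By (1), $b_{i-2}$ and $b$ are joined. We can delete $a$ from the sequence, contrary to minimality.

If $i=1$, choose $c'$ at which $v$ probes $a$. Since $\lambda_{c'}(a,b)\ge\kappa$ and the claim fails, one of $a,b$ screens the other from $c'$. The node $b$ is a proper ancestor of $a$, so by Proposition 1 it is $a$ that screens $b$.

The set $J$ is connected and avoids $a$, so $a$ screens every node of $J$ from $c'$. It does not screen $v$, and therefore $v\notin J\cup\{a\}$. The paths between $a$ and $b$ thus avoid $\mathrm{in}(v)$, and (1) gives $\mu_{c'}(v,b)\ge\kappa$. Since $J$ contains all ancestors of $b$, the node $v$ is not one of them, so $b$ cannot screen $v$. Hence $v$ probes $b$, and we can again delete $a$. This proves the claim.

Now take $(a_0,\dots,a_m)=(v,b_0,\dots,b_r,v')$, so that $m=r+2\le n+1$. For the inner pairs, use the nodes $c$ given by the claim.

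For the first pair, use a node at which $v$ probes $b_0$. The required paths avoid $\mathrm{in}(v)$, and $b_0$ does not screen $v$. Nor does $v$ screen $b_0$, since Proposition 1 would then force those paths to use $\mathrm{in}(v)$. The last pair is symmetric.

Finally, replace each chosen node $c$ by a leaf reachable from it. Neither endpoint equals $c$, because $c$ screens every other node. A directed path from $c$ to the leaf therefore avoids both endpoints, so neither screens the other from the leaf. The wire-disjoint paths are unaffected. ∎
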